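\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathfrak X}
\newcommand{\D}{\mathcal D}
\newcommand{\uu}{\mathfrak u}
\newcommand{\hP}{\widehat\Phi}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\hM}{\widehat{\mathfrak M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title[Bounds on the Arbitrage Function from Time-Homogeneous Models]{Bounds on the Arbitrage Function under Model Uncertainty from Time-Homogeneous Models}
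\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an equity market with Knightian uncertainty, let $\uu(T,x)$ be the reciprocal of the best return relative to the market that one investment rule guarantees over $[0,T]$ in all admissible models. Let $\hP(T,x)$ be the supremum of the single-model arbitrage functions over the time-homogeneous Markovian models alone. We assume that the uncertainty sets are convex, measurable and locally bounded, that the covariance sets are continuous and nondegenerate, and that some time-homogeneous model with continuous covariance is nonexplosive. We prove that $\uu(2T,x)\le 2\hP(T,x)^{1/2}-\hP(T,x)$, and that $\uu(mT,x)\le C\,\hP(T,x)^{1-2^{1-m}}$ for every integer $m\ge2$, with an absolute constant $C$. With three or more assets the exponent is optimal for each $m$, and at equal horizons $\uu$ can be arbitrarily close to one while $\hP$ is arbitrarily close to zero.
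\end{abstract}
\maketitle

\section{Introduction}

Take a market of $n$ assets with capitalizations $\X(t)\in(0,\infty)^n$. Its relative risk and covariance rates are unknown, except that they lie in a given compact convex set $\mathcal K(\X(t))$. The \emph{arbitrage function} $\uu(T,x)$ of \textsc{Fernholz \& Karatzas} \cite{FK11} is the least fraction of the initial market capitalization from which a single investment rule matches the market at time $T$, whichever admissible model is in force.

In her viscosity characterization of $\uu$, \textsc{Wang} \cite{W} works with two suprema of single-model arbitrage functions. The first, $\Phi$, runs over all models. The second, $\hP$, runs over strongly Markovian models with time-homogeneous coefficients. They appear as a supersolution and a subsolution of the same equation, and the characterization in \cite[Corollary 7.3]{W} assumes that $\Phi$ equals the upper-semicontinuous envelope $\hP^*$. Yet the coefficients of a time-homogeneous model cannot depend on how much time remains. This suggests a question.

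\smallskip
\emph{Suppose that in each time-homogeneous Markovian model some rule, tailored to that model, beats the market by a factor $R$ over $[0,T]$. By what factor can one rule beat the market in all models, and how long does it need?}
\smallskip

Under the regularity conditions of Assumption \ref{asmp}, the answer is as follows. At time $2T$ the factor $R/(2\sqrt R-1)$ can always be guaranteed. At time $mT$, for an integer $m\ge2$, one can guarantee an absolute constant times
\[
R^{\,1-2^{1-m}} .
\]
So each further period halves the loss in the exponent. These bounds involve neither the number of assets, nor ellipticity constants, nor moduli of continuity. For every $n\ge3$ the exponents $\frac12,\frac34,\frac78,\dots$ are optimal, and at time $T$ itself the best guaranteed factor can be arbitrarily close to $1$, however large $R$ is. In particular, the hypothesis $\Phi\equiv\hP^*$ can fail by a margin arbitrarily close to one.

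\subsection{Preview}
Section \ref{s:not} describes the models, and Section \ref{s:prev} recalls the arbitrage functions and the results that we use. Section \ref{s:main} states the theorems, which also cover noninteger multiples of $T$, and discusses related work. Section \ref{s:upper} proves the inequalities. Section \ref{s:sharp} constructs the examples. Two preparatory lemmas are proved in Appendix \ref{s:app}.

\section{Notation and Terminology}\label{s:not}

We follow \cite{W}. Write $\R^n_+=(0,\infty)^n$ and $\|x\|_1=\sum_ix_i$, and let $\mathbb S_+(n)$ be the set of symmetric positive-definite matrices. An \emph{uncertainty structure} $\mathbb K$ assigns to each $y\in\R^n_+$ a nonempty compact convex set $\mathcal K(y)\subset\R^n\times\mathbb S_+(n)$. The projection of $\mathcal K(y)$ on $\mathbb S_+(n)$ is denoted by $\mathcal A(y)$, and
\[
\mathcal L_av(y):=\sum_{i,j}y_iy_ja_{ij}\Big(\frac12D^2_{ij}v+\frac{D_iv}{\|y\|_1}\Big),\qquad
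\hL v(y):=\max_{a\in\mathcal A(y)}\mathcal L_av(y).
\]

\begin{definition}{\bf Admissible Systems:}
An \emph{admissible system} $\mathcal M\in\mathfrak M(x)$ is a weak solution $(\mathbb P,W,\X)$, with values in $\R^n_+$ for all times, of
\begin{equation}\label{sde}
\mathrm dX_i(t)=X_i(t)\sum_k\sigma_{ik}(t,\X)\big(\vartheta_k(t,\X)\dd t+\mathrm dW_k(t)\big),\qquad\X(0)=x .
\end{equation}
Here $\sigma,\vartheta$ are progressively measurable path functionals, $\alpha:=\sigma\sigma'$, and $(\vartheta,\alpha)(t,\omega)\in\mathcal K(\omega(t))$. The system is \emph{time-homogeneous} if $\sigma$ and $\vartheta$ are Borel functions of $\omega(t)$ alone. It belongs to $\hM(x)$ if, moreover, these coefficients admit a strongly Markovian solution from every initial point.
\end{definition}

\begin{asmp}\label{asmp}{\bf Regularity:}
(i) $\mathbb K$ is locally bounded and has a Borel graph.

(ii) $y\mapsto\mathcal A(y)$ is continuous in the Hausdorff metric.

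(iii) There are Borel functions $\mathbf s_o,\boldsymbol\theta_o$ such that $\mathbf a_o:=\mathbf s_o\mathbf s_o'$ is continuous, $(\boldsymbol\theta_o,\mathbf a_o)(y)\in\mathcal K(y)$, and the solutions of \eqref{sde} with these coefficients do not leave $\R^n_+$ in finite time.
\end{asmp}

Local boundedness is Assumption 4.3 of \cite{W}, and (ii) is equivalent to the continuity of the Hamiltonian required there. Condition (iii) asks for one of the systems that Assumption 4.4 of \cite{W} is designed to supply.

A \emph{domain} will be a smooth, bounded, connected open set $\D$ with $\overline\D\subset\R^n_+$, and $\tau_\D$ is the exit time of $\X$ from it. By (ii), the operators $\mathcal L_a$ are uniformly elliptic on each domain. We fix an exponent $p>n+2$.

\section{Interpretation and Previous Results}\label{s:prev}

\subsection{The Arbitrage Functions}
Let $X=\|\X\|_1$. An investment rule $\pi$ is a nonanticipative vector of proportions of wealth, the remainder being held in cash. It generates the wealth $Z$ with $\mathrm dZ/Z=\sum_i\pi_i\dd X_i/X_i$. The number $\uu(T,x)$ is the infimum of those $r>0$ for which some rule, started from $r\|x\|_1$, gives $Z(T)\ge X(T)$ almost surely in every $\mathcal M\in\mathfrak M(x)$. With the deflator $L=\exp(-\int\vartheta'\dd W-\frac12\int\|\vartheta\|^2\dd t)$, put
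\[
\uu_{\mathcal M}(T,x):=\frac{\E^{\mathbb P}[L(T)X(T)]}{\|x\|_1},\qquad
\Phi:=\sup_{\mathcal M\in\mathfrak M(x)}\uu_{\mathcal M},\qquad
\hP:=\sup_{\mathcal M\in\hM(x)}\uu_{\mathcal M}.
\]
Each process $LZ$ is a supermartingale. Hence these three functions are nonincreasing in $T$, and $0<\hP\le\Phi\le\uu\le1$. For the same reason, $\uu_{\mathcal M}(T,x)\le1/R$ whenever the market can be beaten by the factor $R$ over $[0,T]$ in $\mathcal M$.

\subsection{Containment Probabilities}
We use a localized form of the representation in \cite{FK10,FK11}. The process $M=LX/\|x\|_1$ is a stochastic exponential whose integrand is bounded up to $\tau_\D$. Under the measure $M(t\wedge\tau_\D)\cdot\mathbb P$, the process $\X$ has generator $\mathcal L_\alpha$ up to $t\wedge\tau_\D$. By uniform ellipticity, the mass that this measure gives to $\{\tau_\D>t\}$ tends to $0$ as $t\to\infty$. Thus $\Q:=M(\tau_\D)\cdot\mathbb P$ is a probability measure, and monotone convergence gives
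\begin{equation}\label{contain}
\uu_{\mathcal M}(T,x)=\sup_\D\,\Q(\tau_\D>T).
\end{equation}
From now on $\E$ denotes expectation under $\Q$.

\subsection{Previous Results}
We rely on the following four facts. In the first two, Assumption \ref{asmp} holds and $\D$ is a domain.

\smallskip\noindent
{\bf (A)} \cite[Theorems 1.1, 1.2]{DKL}. For $g\in L^p(\D)$, the problem $\hL w=g$, $w|_{\partial\D}=0$ has a unique solution in $W^2_p(\D)$, of norm at most $C\|g\|_p$. For $\chi\in C_c^\infty(\D)$ and $g\in L^p((0,T)\times\D)$, the problem $u_t-\hL u=g$, with $u=\chi$ on the parabolic boundary, has a unique solution in $W^{1,2}_p$, of norm at most $C(\|g\|_p+\|\chi\|_{C^2})$.

\smallskip\noindent
{\bf (B)} \cite[Chapter 2]{K}. We have $\E\int_0^{T\wedge\tau_\D}|g(t,\X(t))|\dd t\le C\|g\|_p$, with $C$ independent of the system. \textsc{It\^o}'s rule holds up to $T\wedge\tau_\D$ for functions in $W^{1,2}_p((0,T)\times\D)$.

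\smallskip\noindent
{\bf (C)} \cite[Chapters 6, 7, 10]{SV}. There is $\eps_d>0$ with the following property. A martingale problem in dimension $d$, with Borel coefficients and locally bounded drift, is well posed up to explosion if its diffusion matrix lies between $(1-\eps_d)a_0$ and $(1+\eps_d)a_0$ for some continuous positive-definite $a_0$. Uniqueness also holds for the problem stopped on leaving an open set.

\smallskip\noindent
{\bf (D)} \cite{KS}. Nonnegative classical solutions of a uniformly elliptic equation in nondivergence form with bounded coefficients satisfy the interior \textsc{Harnack} inequality. The constant does not depend on the smoothness of the coefficients.

\smallskip
The next two lemmas are routine consequences, proved in Appendix \ref{s:app}. The identity $\uu=\Phi$ is stated in \cite[Theorem 7.2]{W} for continuous $\Phi$. We need it only to translate bounds on $\Phi$ into bounds on $\uu$.

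\begin{lemma}\label{l:sel}
Let Assumption \ref{asmp} hold, and let $x$ belong to a domain $\D$.

{\rm(i)} For each continuous selection $\mathbf a(t,y)\in\mathcal A(y)$, some system in $\mathfrak M(x)$, unique in law, has covariance $\mathbf a(t,\X(t))$ while in $\D$.

{\rm(ii)} For $v\in W^{1,2}_p((0,T)\times\D)$ and $\eps>0$, some system in $\mathfrak M(x)$ satisfies
\[
\E\int_0^{T\wedge\tau_\D}(\hL v-\mathcal L_\alpha v)(t,\X(t))\dd t\le\eps .
\]
If $\mathbf a$, respectively $v$, does not depend on $t$, then the system can be taken in $\hM(x)$.
\end{lemma}

Fix domains $\D_k\uparrow\R^n_+$ with $\overline{\D}_{k-1}\subset\D_k$, and let $\tau_k=\tau_{\D_k}$. Take $\chi_k\in C^\infty_c(\D_k)$ with $\mathbf 1_{\D_{k-1}}\le\chi_k\le1$. Let $u_k$ solve $u_t=\hL u$ on $(0,\infty)\times\D_k$ with parabolic boundary values $\chi_k$.

\begin{lemma}\label{l:uk}
Under Assumption \ref{asmp}, the process $u_k(T-s,\X(s))\mathbf 1_{\{s<\tau_k\}}$, $0\le s\le T$, is a $\Q$-supermartingale in every system, and $0\le u_k\le\Phi$. Moreover, $\Phi$ is continuous and $\uu=\Phi$.
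\end{lemma}

\section{Comparison of the Functions $\uu$ and $\hP$}\label{s:main}

\subsection{Main Results}
Write each $\rho>1$ as $\rho=m+d$, with an integer $m\ge1$ and $0<d\le1$, and set
\[
\gamma(\rho):=1-\frac{2^{1-m}}{1+d}.
\]
Thus $\gamma(\rho)=1-1/\rho$ for $\rho\le2$, and $\gamma(\rho)=1-2^{1-\rho}$ for integer $\rho$.

\begin{theorem}\label{t:upper}{\bf Upper Bounds:}
Under Assumption \ref{asmp}, for all $T>0$, $x\in\R^n_+$ and $\rho=m+d$ as above,
\begin{align}
\uu(2T,x)&\le2\,\hP(T,x)^{1/2}-\hP(T,x),\label{double}\\
\uu(\rho T,x)&\le C_d\,\hP(T,x)^{\gamma(\rho)}.\label{power}
\end{align}
The constant $C_d$ depends only on $d$. In particular, one absolute constant serves for all integers $\rho\ge2$.
\end{theorem}

\begin{theorem}\label{t:sharp}{\bf Sharpness:}
Let $n\ge3$ and $T>0$.

{\rm(i)} Let $\rho=m+1/k$ with integers $m,k\ge1$; this includes every integer $\rho\ge2$. There is $c_\rho>0$ such that, for every $q\in(0,1)$, some $\mathbb K$ satisfying Assumption \ref{asmp} and some $x$ have
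\[
\hP^*(T,x)\le q\qquad\text{and}\qquad\uu(\rho T,x)\ge c_\rho\,q^{\gamma(\rho)}.
\]

{\rm(ii)} For every $\eps>0$, some $\mathbb K$ satisfying Assumption \ref{asmp} and some $x$ have
\[
\hP^*(T,x)<\eps\qquad\text{and}\qquad\uu(T,x)=\Phi(T,x)>1-\eps.
\]
\end{theorem}

The proof of Theorem \ref{t:upper} also shows that time-homogeneous models detect the presence of robust arbitrage and its long-run size.

\begin{corollary}\label{cor}
Let Assumption \ref{asmp} hold. If $\hP(S,x)<1$, then $\uu(T,x)<1$ for all $T>S$. Furthermore, for every $x$,
\[
\lim_{T\to\infty}\uu(T,x)=\lim_{T\to\infty}\hP(T,x),\qquad
\limsup_{T\to\infty}\frac{\log\uu(T,x)}T=\limsup_{T\to\infty}\frac{\log\hP(T,x)}T .
\]
\end{corollary}

\begin{remark}
We do not determine the best constants. Nor do we know the optimal exponent when $n=2$, or when $1/d$ is not an integer.
\end{remark}

\subsection{Discussion of Related Work}
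Equality of $\Phi$ and $\hP$ is proved in \cite[Section 7.1]{W} when one time-homogeneous model is least favorable at all horizons. We know of no earlier general bound on $\uu$ in terms of $\hP$. Stationary equations do govern two neighboring problems: robust long-run growth \cite{KR,BH}, and the horizon beyond which every sufficiently volatile market admits relative arbitrage \cite{LR}. The last identity in Corollary \ref{cor} is in the spirit of the former.

By \eqref{contain}, our question compares stationary and general controls for survival up to a deadline. For Markov decision processes it is well known that optimal controls for a deadline depend on time; see \cite{RS}, and \cite{AFPS} for long horizons. A gap close to one between stationary and general policies is exhibited in \cite{OBPY} for a different problem, with an infinite horizon and a safety constraint.

Closest to our method is the fact that exponential criteria admit stationary optimizers. It goes back to \cite{HM}, and exponential criteria are combined with \textsc{Chernoff} bounds in \cite{MA,SPG}. In our notation, that combination leads to
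\[
1-\hP(S,x)\le\inf_{\mu>0}e^{\mu S}\big(1-\Phi(T,x)+e^{-\mu T}\Phi(T,x)\big),
\]
which is void when $\Phi(T,x)\le S/T$. Large returns fall in that range. We reach it with a truncated, risk-seeking criterion whose source term is an arbitrage function for a shorter horizon.

The examples borrow three ideas. Tangential noise produces radial drift, as in \cite{FKR}. Rises of a positive martingale are estimated as in \textsc{Dubins}' inequality \cite{Du}. Finally, Lemma \ref{l:corr} is a nonreversible analogue of the fact that a birth-and-death chain needs mean time at least of order $N^2$ to commute across $N$ sites \cite{CRRST}.

\section{The Proof of Theorem \ref{t:upper}: Upper Bounds}\label{s:upper}

The idea is to place a function $w$ of the state alone between the two values. This function solves $\hL w+\lambda w+cf=0$ where $w<1$, and it is cut off just above $1$. Where $w<1$ it is a supersolution for every model, and this bounds $\Phi$ by $w$. It is a subsolution everywhere, and the maximizer in $\hL w$ does not depend on time. This bounds $w$ in terms of $\hP$.

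\begin{proposition}\label{p:key}
Let Assumption \ref{asmp} hold. For $S,T>0$, $\lambda\ne0$ and $c:=\lambda/(e^{\lambda T}-1)$,
\begin{equation}\label{k1}
\Phi(T,x)\le e^{\lambda S}\,\hP(S,x)+c\int_0^Se^{\lambda s}\,\hP(s,x)\dd s .
\end{equation}
If $\lambda>0$, then also, for every $t\ge0$,
\begin{equation}\label{k2}
\Phi(t+T,x)\le e^{\lambda S}\,\hP(S,x)+c\int_0^Se^{\lambda s}\,\Phi(t+s,x)\dd s .
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$ with $x\in\D_{k-1}$, and work on $\D_k$. For \eqref{k1} put $t=0$ and $f\equiv1$. For \eqref{k2} put $f=u_k(t,\cdot)$. Note that $c>0$ and $c+\lambda=ce^{\lambda T}>0$. So in both cases, for small $\delta>0$, we have $\lambda r+cf\ge0$ whenever $0\le r\le1+\delta$.

\smallskip\noindent
\emph{Step 1: the function $w$.}
Let $\psi:\R\to[0,1]$ be continuous, with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[1+\delta,\infty)$. Map $v\in C(\overline\D_k)$ to the solution of $\hL w=-\psi(v)(\lambda v^++cf)$ with zero boundary values. By (A), the range of this map is bounded in $W^2_p$, hence relatively compact in $C(\overline\D_k)$. The map is continuous by \textsc{Aleksandrov}'s maximum principle, since the difference of two solutions satisfies a linear uniformly elliptic equation. \textsc{Schauder}'s theorem gives a fixed point $w$.

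We have $\hL w\le0$ a.e., and $\hL w=0$ a.e.\ on $\{w>1+\delta\}$. The maximum principle yields $0\le w\le1+\delta$. Therefore, almost everywhere,
\begin{equation}\label{w}
\hL w+\lambda w+cf\ge0,\qquad\text{with equality on }\{w\le1\}.
\end{equation}

\smallskip\noindent
\emph{Step 2: arbitrary systems.}
Take $\mathcal M\in\mathfrak M(x)$, and let
\[
A:=\{\tau_{k-1}>t+T\},\qquad\nu:=T\wedge\tau_k\wedge\inf\{s:w(\X(s))\ge1\}.
\]
On $\{s<\nu\}$ we have $f(\X(s))\ge\Q(A\,|\,\mathcal F(s))$. This is trivial if $f\equiv1$, and follows from Lemma \ref{l:uk} with horizon $t+s$ otherwise. \textsc{It\^o}'s rule and the equality in \eqref{w} give
\begin{align*}
w(x)&\ge\E\Big[e^{\lambda\nu}w(\X(\nu))+c\int_0^\nu e^{\lambda s}f(\X(s))\dd s\Big]\\
&\ge\E\Big[\mathbf 1_A\Big(e^{\lambda\nu}w(\X(\nu))+c\int_0^\nu e^{\lambda s}\dd s\Big)\Big].
\end{align*}
If $\nu=T$, then $c\int_0^\nu e^{\lambda s}\dd s=1$. On $A\cap\{\nu<T\}$ we have $w(\X(\nu))\ge1$, so the last parenthesis is at least $1+(\lambda+c)\int_0^\nu e^{\lambda s}\dd s\ge1$. Hence $w(x)\ge\Q(A)$.

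\smallskip\noindent
\emph{Step 3: a time-homogeneous system.}
Apply Lemma \ref{l:sel}(ii) to $w$ on $[0,S]$. In the resulting system from $\hM(x)$, \textsc{It\^o}'s rule and \eqref{w} give
\[
w(x)\le(1+\delta)e^{\lambda S}\,\Q(\tau_k>S)+c\int_0^Se^{\lambda s}\,\E\big[f(\X(s))\mathbf 1_{\{s<\tau_k\}}\big]\dd s+e^{|\lambda|S}\eps .
\]
Here $\Q(\tau_k>S)\le\hP(S,x)$. The expectation under the integral is at most $\hP(s,x)$ if $f\equiv1$, and at most $u_k(t+s,x)\le\Phi(t+s,x)$ otherwise. Combine this with Step 2. Let $\eps,\delta\downarrow0$ and $k\to\infty$, and take the supremum over $\mathcal M$.
\end{proof}

Bounding $\hP$ by $1$ in the integral of \eqref{k1}, we obtain
\begin{equation}\label{k3}
\uu(T,x)\le e^{\lambda S}\,\hP(S,x)+\frac{e^{\lambda S}-1}{e^{\lambda T}-1},\qquad\lambda\neq0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Rescale time so that $T=1$, and let $q=\hP(1,x)>0$. By \eqref{k3} and continuity, $\uu(2,x)\le rq+1/(1+r)$ for all $r\ge0$. The choice $r=q^{-1/2}-1$ gives \eqref{double}.

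For \eqref{power}, let $G$ be the piecewise linear interpolant of $\log(1+\ell)$ on $[0,1]$ with nodes $0,d,1$. Extend it to $\R$ by $G(\ell+1)=G(\ell)+\log2$. Its slope is $1$-periodic, at least $1/2$, and nonincreasing on $(0,1)$. Hence
\begin{equation}\label{sub}
G(t)-G(t-\ell)\le G(\ell),\qquad t\in\R,\ \ell\ge0 .
\end{equation}
The function $\phi(\ell):=1+\ell-e^{G(\ell)}$ vanishes at the nodes and is strictly concave between them. So, for some $c_0=c_0(d)>0$,
\[
\phi(\ell)\ge c_0\operatorname{dist}(\ell,\{0,d,1\})\ \text{ on }[0,1],\qquad\phi(\ell)\ge1-\ell\ \text{ on }[1,2].
\]
The second bound uses $e^{G(\ell)}=2e^{G(\ell-1)}\le2\ell$. Choose $K\ge1$, and then $b\ge K$, so that
\begin{equation}\label{Kb}
c_0^{-1}e^{-c_0K}+3c_0^{-1}e^{-bd/4}+e^{K-b/2}\le1/4 .
\end{equation}
Define
\[
y(t):=e^{-G(t-1)}\log\frac1q,\qquad R(t):=\frac{\Phi(t,x)}{q\,e^{y(t)}},\qquad\overline R:=\sup_{t\ge0}R(t)\le\frac1q .
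\]
For $t\le1$ we have $R(t)\le1$. For $t>1$ put $\lambda=y(t)+b$ and $\eta=K/\lambda\le1$. If $t<1+\eta$, then $\log(1/q)\le(1+\eta)y(t)\le y(t)+K$, so $R(t)\le e^K$.

If $t\ge1+\eta$, apply \eqref{k2} with $(t-1-\eta,\,1+\eta,\,1)$ in place of $(t,T,S)$, and substitute $\ell=1+\eta-s$. Since $\lambda\ge1$, this gives
\[
R(t)\le e^b+2\overline R\,\lambda\int_\eta^{1+\eta}\exp\big(-\lambda\ell+y(t-\ell)-y(t)\big)\dd\ell .
\]
By \eqref{sub}, the exponent is at most
\[
-\lambda\ell+(\lambda-b)\big(e^{G(\ell)}-1\big)\le-\lambda\phi(\ell)-b\ell/2 .
\]
Split the integral into the ranges $\ell\le d/2$, $\,d/2<\ell\le1$ and $\ell>1$. After multiplication by $\lambda$, the three parts are bounded by the three terms of \eqref{Kb}. In all cases, therefore, $R(t)\le e^b+\overline R/2$, whence $\overline R\le2e^b$. Since $q\,e^{y(\rho)}=q^{\gamma(\rho)}$, this proves \eqref{power} with $C_d=2e^b$.
\end{proof}

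\begin{proof}[Proof of Corollary \ref{cor}]
For $\lambda=-\mu<0$, inequality \eqref{k3} reads
\[
1-\uu(T,x)\ge e^{-\mu S}\Big(\frac{1-e^{-\mu(T-S)}}{1-e^{-\mu T}}-\hP(S,x)\Big).
\]
If $\hP(S,x)<1$ and $T>S$, this is positive for large $\mu$. Letting $\lambda\to0$ in \eqref{k3} gives $\uu(T,x)\le\hP(S,x)+S/T$, so the limits agree. Finally, suppose that $0<\lambda<-\limsup_TT^{-1}\log\hP(T,x)$. Letting $S\to\infty$ in \eqref{k1} gives $\uu(T,x)=O(e^{-\lambda T})$. Together with $\hP\le\uu\le1$, this proves the last identity.
\end{proof}

\section{The Proof of Theorem \ref{t:sharp}: Sharpness}\label{s:sharp}

Both parts of the theorem come from one construction.

\begin{proposition}\label{p:ex}
Let $n\ge3$ and $q\in(0,1)$. Let $k_1,\dots,k_J$ be positive integers, each dividing the next, and put
\[
\Gamma:=1-\prod_{i=1}^J\frac{k_i}{k_i+1},\qquad M:=J\prod_{i=1}^{J-1}(k_i+1).
\]
For every $T\in\big(0,\,1+\sum_{i=1}^J1/k_i\big)$ and $\eps'>0$, some $\mathbb K$ satisfying Assumption \ref{asmp} and some $x$ have
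\[
\Phi(T,x)\ge q^\Gamma-\eps'\qquad\text{and}\qquad\hP^*(1,x)\le2Mq .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
By rescaling time, we may take the horizon in the theorem to be $1$. For (i), use the sequence $(1,\dots,1,k,K)$ with $m-1$ ones, where $K$ is a large multiple of $k$. Then $1+\sum1/k_i>\rho$, the number $M$ does not depend on $K$, and $\Gamma\to\gamma(\rho)$ as $K\to\infty$. Apply the proposition with $q/(2M)$ in place of $q$; we may take $c_\rho=1/(4M)$. For (ii), take $J=1$, $q<\eps/2$, and $k_1$ so large that $q^{1/(k_1+1)}>1-\eps$.
\end{proof}

\subsection{Informal Outline}
Under $\Q$ the market has a coordinate $\xi$ whose drift can be chosen, and a positive martingale coordinate $h$. Calendar time runs appreciably only in $J+1$ \emph{boxes} placed along the $\xi$-axis. A visit to box $i$ lasts almost $1/k_i$, where $k_0:=1$, and requires $h$ to be about $h_i$ or more. Each box lies in a \emph{gate}, which pushes $\xi$ downward unless $h$ is about $h_{i-1}$ or less.

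A general model lets $\xi$ ascend past all the gates, while $h$ rises once from $h_0$ to $h_J$. It then descends and visits every box. A time-homogeneous model cannot imitate this. Between the gates lie long \emph{corridors}, and such a model is unlikely to survive crossing one of them in both directions. It must therefore visit boxes in nondecreasing order, and then every further visit costs a further rise of $h$.

\subsection{The Construction}
Use the coordinates
\[
z=\big(x_i/\|x\|_1-1/n\big)_{i<n}\in\R^{n-1},\qquad h=1/\|x\|_1 .
\]
They map $\R^n_+$ diffeomorphically onto $E=\Delta\times(0,\infty)$, where $\Delta$ is an open simplex containing $0$. The identity
\[
\|x\|_1\,\mathcal L_av=\tfrac12\sum_{i,j}x_ix_ja_{ij}D^2_{ij}\big(\|x\|_1v\big)
\]
shows that $\mathcal L_a$ annihilates $z$ and $h$. So on $E$ it has no drift, and its diffusion matrix is the image of $a$ under an invertible congruence depending smoothly on $x$. We may therefore specify $\mathcal A$ by specifying diffusion matrices on $E$.

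Fix $r_0$ with $\{|z|\le r_0\}\subset\Delta$, and set $\xi=\log(r_0/|z|)$. Fix $\beta\in(0,1/4]$ with $2\beta\le\min(\eps_n,\eps_{n+2})$, in the notation of (C). For $|b|\le\beta$ let
\[
\Sigma_b(z):=zz'+\frac{1-2b}{n-2}\big(|z|^2I-zz'\big).
\]
In polar coordinates,
\begin{equation}\label{polar}
\tfrac12\operatorname{Tr}\big(\Sigma_bD_z^2\big)=\tfrac12\partial_\xi^2+b\,\partial_\xi+\frac{1-2b}{2(n-2)}\Delta_{S^{n-2}} .
\end{equation}

Define levels by $h_{-1}=-1$, $h_0=1$, and $qh_i=(qh_{i-1})^{k_i/(k_i+1)}$ for $1\le i\le J$. They increase strictly, and
\begin{equation}\label{levels}
h_{i-1}/h_i=(qh_i)^{1/k_i}\quad(i\ge1),\qquad1/h_J=q^\Gamma .
\end{equation}
Three parameters will be chosen in this order: a small $\eps>0$, with $4\eps<1\wedge\min_i(h_i-h_{i-1})$; a small $\kappa>0$; and a large even integer $N$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$. Put
\[
\delta=\kappa/N,\qquad\ell_i=(1-\eps)/k_i,\qquad v_i(h)=\big(\delta+(h-h_i)^2/\delta\big)^2\qquad(0\le i\le J).
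\]
Write $I_i[a,a']=\{(10i+a)N\le\xi\le(10i+a')N\}\subset E$. The gates and boxes, for $0\le i\le J$, and the corridors, for $0\le i<J$, are
\[
\mathcal G_i=I_i[1,5]\cap\{h\ge h_{i-1}+2\eps\},\qquad
\mathcal B_i=I_i[2,4]\cap\{h\ge h_i-2\eps\},\qquad
\mathcal C_i=I_i[8,9].
\]
Choose the following objects.
\begin{itemize}
\item A smooth $\bar b:E\to[-\beta,\beta]$, equal to $-\beta$ on the gates and to $\beta$ outside the sets $I_i[0,6]\cap\{h\ge h_{i-1}+\eps\}$.
\item A time scale $\Lambda=N^{-2}+\sum_i\frac{\beta\ell_i}{2N}\lambda_i$. Here $\lambda_i:E\to[0,1]$ is smooth, vanishes off $\mathcal B_i$, and equals $1$ on $I_i[2+\eps,4-\eps]\cap\{h\ge h_i-\eps\}$.
\item An interval $V$ at each point. Put $V_0=[\min_jv_j,\max_jv_j]$. On $I_i[7.5,9.5]$, $i<J$, let $V=\omega_iv_i+(1-\omega_i)V_0$, where $\omega_i(\xi)\in[0,1]$ is smooth, supported in that range, and equal to $1$ on $\mathcal C_i$. Elsewhere let $V=V_0$.
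\item A smooth $\varrho(z)\ge0$ with $\varrho(0)>0$, vanishing where $\xi\le(10J+10)N$.
\end{itemize}
The permitted diffusion matrices at a point of $E$ are
\begin{equation}\label{matrices}
\frac1\Lambda\begin{pmatrix}\Sigma_b(z)+\varrho(z)I&0\\0&v\end{pmatrix},\qquad-\beta\le b\le\bar b,\quad v\in V .
\end{equation}
These form compact convex sets of positive-definite matrices, varying continuously. This defines $\mathcal A$.

Let $\mathbf a_o$ correspond to $b=-\beta$ and $v=\min V$, and let $\mathbf s_o=\mathbf a_o^{1/2}$. The function $U=h-\log h-\sum_{i\le n}\log(x_i/\|x\|_1)$ is strictly convex on $E$ and has compact sublevel sets. Choose a continuous $\boldsymbol\theta_o$ so that the $\mathbb P$-drift of $(z,h)$ is $-g\,DU$, with $g\ge0$ continuous. As $U$ has only one critical point, we can take $g$ so large that the $\mathbb P$-drift of $U$ is nonpositive off a compact set. Then there is no explosion, and $\mathcal K(y):=\{\boldsymbol\theta_o(y)\}\times\mathcal A(y)$ satisfies Assumption \ref{asmp}.

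Let $x$ be a point with $\xi=7N$ and $h=1$. We work under $\Q$ in the \emph{intrinsic time} $s=\int\mathrm dt/\Lambda$, which removes the factor $1/\Lambda$ from \eqref{matrices}. Where $\varrho=0$, the coordinate $\xi$ then has drift $b$ and unit variance rate. When $v=v_i$, the variable $u=(h-h_i)/\delta$ has generator $\frac12(1+u^2)^2\partial_u^2$.

\subsection{The Lower Bound for $\Phi$}
We need two estimates for the diffusion $u$ on $\R$. From any starting point, its mean time to hit $0$ is at most $\int_0^\infty2r(1+r^2)^{-2}\dd r=1$. Also, $u\arctan u-s$ is a local martingale. So from $0$, and for large $N$, the probability that $|u|$ reaches $\eps/\delta$ by time $11N/\beta$ is at most $11\kappa/(\beta\eps)$.

Consider first the following process, ignoring the constraints on $(b,v)$. Use $b=\beta$ until $\xi$ reaches $(10J+7)N$, and then $b=-\beta$ until $\xi$ reaches $N$. Use $v=v_j$, where the index $j$ starts at $0$. During the ascent, $j$ becomes $i$ when $\xi$ first reaches $(10i+7)N$. During the descent, $j$ becomes $i-1$ when $\xi$ first reaches $10iN$.

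With probability $1-o(1)$, the path of $\xi$ stays within $o(N)$ of the corresponding broken line with slopes $\pm\beta$. Each of the $2J+1$ periods of constant $j$ then lasts less than $11N/\beta$. The noise driving $h$ is independent of $\xi$. Call a period successful if $h$ hits $h_j$ within time $\sqrt N$ and before $0$, and then stays in $(h_j-\eps,h_j+\eps)$ until the period ends. The two estimates above and the gambler's ruin formula show that, with probability at least
\begin{equation}\label{success}
\prod_{i=1}^J\frac{h_{i-1}-\eps}{h_i}-(2J+1)\frac{11\kappa}{\beta\eps}-o(1),
\end{equation}
$\xi$ follows the broken line and all periods are successful.

On this event the path stays in $E$ and the constraints are respected. Indeed, during the ascent $h<h_{i-1}+\eps$ on $I_i[0,6]$ for $i\ge1$, and $I_0[0,6]$ is not visited; so $\bar b=\beta$. Also, $j=i$ whenever the path is in $I_i[7.5,9.5]$; so $v_j\in V$. During the descent $h>h_i-\eps$ on $I_i[2,4]$. Hence the calendar time elapsed is at least
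\[
(1-\eps)\sum_{i=0}^J\ell_i-o(1)=(1-\eps)^2\Big(1+\sum_{i=1}^J\frac1{k_i}\Big)-o(1),
\]
which exceeds $T$ if $\eps$ is small and $N$ is large.

Now replace $b$ and $v$ by their nearest permitted values. This gives finitely many locally Lipschitz selections of $\mathcal A$, switched at hitting times of $\xi$. On any domain they are realized by concatenating systems from Lemma \ref{l:sel}(i). By pathwise uniqueness, the replacement changes nothing on the event above. By \eqref{contain}, $\Phi(T,x)$ is at least \eqref{success}. In view of \eqref{levels}, this exceeds $q^\Gamma-\eps'$ for suitable $\eps$, $\kappa$ and all large $N$.

\subsection{The Corridors}
Fix any time-homogeneous system started at a point with $6N<\xi<8N$ and $h<1+\eps$, and any domain $\D$ containing that point. Let $\zeta$ be the intrinsic time of exit from $\D$, and stop all processes at $\zeta$. The estimates below are uniform in these choices.

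Since $h$ is a positive martingale, \textsc{Tanaka}'s formula bounds its expected local time at any level by $2h(0)\le4$. Also $1/v\le\sum_i1/v_i$. The occupation formula gives
\begin{equation}\label{life}
\E\zeta=\E\int_0^\zeta\frac{\mathrm d\langle h\rangle}v\le4\sum_{i=0}^J\int_\R\frac{\mathrm dr}{v_i(r)}=\frac{2\pi(J+1)}\delta=O(N).
\end{equation}
Time-homogeneity enters only through the next lemma.

\begin{lemma}\label{l:corr}
The probability $P$ that $\xi$ crosses a given corridor upward, and later downward, before $\zeta$ is $O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Shift $\xi$ so that the corridor $\mathcal C_i$ is $\{0\le\xi\le N\}$. In it $v=v_i$, and $b$ is a Borel function of $(z,u)$. Extend $b$ by zero to all $z\neq0$ and $u\in\R$. By (C) and the choice of $\beta$, the sum of \eqref{polar} and $\frac12(1+u^2)^2\partial_u^2$ generates a unique diffusion, with laws $\mathbf P_y$. Given the past at a stopping time, our process follows this diffusion until it leaves the interior of the corridor or $\D$.

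For integers $N/2\le j<N$, let $p_j(y)$ be the $\mathbf P_y$-probability that $\xi$ hits $j-N/2$ before $j+1$. Let $d_j$ be the supremum of $p_j$ on $\{\xi=j\}$. We claim that
\begin{equation}\label{harnack}
p_j\ge c_1d_j\quad\text{on }\{\xi=j\},
\end{equation}
where $c_1>0$ depends only on $n$.

The angle $\varphi=\arctan u$ has generator $\frac12\partial_\varphi^2-\tan\varphi\,\partial_\varphi$, which is that of the latitude of Brownian motion on $S^3$. So $\mathbf P_y$ is the projection of the diffusion on $\R\times S^{n-2}\times S^3$ generated by \eqref{polar} plus $\frac12\Delta_{S^3}$. This diffusion is also unique, by (C). Its generator is uniformly elliptic, and the cross-section $S^{n-2}\times S^3$ is compact and connected because $n\ge3$. For smooth $b$, the claim follows from (D) on the slab $|\xi-j|<1$. For Borel $b$, take smooth approximations bounded by $\beta$ and converging almost everywhere. By \textsc{Krylov}'s estimate and uniqueness, their laws converge weakly. The hitting event is a continuity set, since $\xi$ is a Brownian motion with bounded drift. So \eqref{harnack} passes to the limit.

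A \emph{visit} is a time before $\zeta$ at which $\xi$ hits one of the levels $0,\dots,N$ other than the one last hit. Let $\nu_j$ count the visits to $j$, and let $\nu=\nu_1+\dots+\nu_{N-1}$. From a visit to $j\in[1,N-1]$ until the next visit, the drift of $(\xi-j)^2$ is at most $2$. At most one such interval is interrupted by $\zeta$. Hence, by \eqref{life},
\begin{equation}\label{nu}
\E\nu\le1+2\,\E\zeta=O(N).
\end{equation}

Say that a visit to $j\in[N/2,N)$ \emph{slides} if $\xi$ then hits $j-N/2$ before $j+1$ and before $\zeta$. Each visit to $j$ slides with conditional probability at most $d_j$. A downward crossing contains a sliding visit to every such $j$. Therefore $P\le d_j\,\E\nu_j$, and the \textsc{Cauchy--Schwarz} inequality gives
\begin{equation}\label{down}
P\,(N/2)^2\le\E\nu\sum_{N/2\le j<N}d_j .
\end{equation}

Next consider only the first visit to each $j\in[N/2,N)$. It occurs with probability at least $P$. By \eqref{harnack}, with conditional probability at least $c_1d_j$ either it slides, or $\zeta$ occurs before $\xi$ visits $j-N/2$ or $j+1$. For different $j$ these episodes occupy disjoint time intervals. So at most one of them is interrupted by $\zeta$, and each slide contributes at least $N/2$ separate visits to $\nu$. Thus
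\begin{equation}\label{up}
c_1P\sum_{N/2\le j<N}d_j\le1+\frac{2\,\E\nu}N .
\end{equation}
Together, \eqref{nu}--\eqref{up} give $P^2=O(1/N)$.
\end{proof}

\subsection{The Upper Bound for $\hP$}
Let $B$ be the martingale part of $\xi$ accumulated while $\xi\le(10J+10)N$. Then $\langle B\rangle\le\zeta$. By \eqref{life}, \textsc{Doob}'s inequality and Lemma \ref{l:corr}, the following event has probability $1-o(1)$:
\[
\zeta\le N^{3/2},\qquad\sup|B|\le N^{2/3},\qquad\text{no corridor is crossed upward and then downward.}
\]
We argue on this event, with $N$ large. If the path stays in a gate during $[s,s']$, then
\begin{equation}\label{gate}
\xi(s')-\xi(s)\le-\beta(s'-s)+2N^{2/3}.
\end{equation}

A \emph{passage of index $i$} begins when the path enters $\mathcal B_i$ with no passage in progress. It ends when the path leaves $\mathcal G_i$, or at $\zeta$. Let $i_1,i_2,\dots$ be the indices of the successive passages. They have three properties.

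First, the indices are nondecreasing. The path starts below all corridors, so a decrease would require crossing one in both directions.

Second, between the beginning of a passage of index $i$ and the beginning of the next passage, $h$ falls to $h_{i-1}+2\eps$. Otherwise \eqref{gate} would apply whenever the path is in $I_i[1,5]$ during that time, so $\xi$ could not rise by $N$ there. The passage would end at $\xi=(10i+1)N$, and no box of index $i$ or higher could be reached again. As $h$ is positive, a passage of index $0$ must therefore be the only passage.

Third, by \eqref{gate}, a passage spends intrinsic time at most $(2N+2N^{2/3})/\beta$ in its box. Hence
\[
\tau_\D=\int_0^\zeta\Lambda\dd s\le N^{-1/2}+(1+N^{-1/3})(1-\eps)\sum_l\frac1{k_{i_l}} .
\]

Suppose now that $\tau_\D>1-\eps/2$. Then $\sum_l1/k_{i_l}>1$, so all indices are positive. Let $r$ be the first place at which the partial sums exceed $1$. The preceding partial sum is a multiple of $1/k_{i_r}$, by divisibility. Consequently
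\begin{equation}\label{pattern}
1\le i_1\le\dots\le i_r\le J,\qquad\sum_{l<r}\frac1{k_{i_l}}=1 .
\end{equation}
Such a sequence is determined by $i_r$ and by the multiplicities of $1,\dots,J-1$ among its earlier terms. So there are at most $M$ of them.

For a given sequence, $h$ must rise to $h_{i_1}-2\eps$, fall to $h_{i_1-1}+2\eps$, rise to $h_{i_2}-2\eps$, and so on. By optional stopping, this has probability at most
\[
\frac{1+\eps}{h_{i_1}-2\eps}\prod_{l<r}\frac{h_{i_l-1}+2\eps}{h_{i_{l+1}}-2\eps}.
\]
By \eqref{levels} and \eqref{pattern}, the limit of this bound as $\eps\downarrow0$ is
\[
\frac1{h_{i_r}}\prod_{l<r}\frac{h_{i_l-1}}{h_{i_l}}=\frac1{h_{i_r}}\prod_{l<r}(qh_{i_l})^{1/k_{i_l}}\le\frac{qh_{i_r}}{h_{i_r}}=q .
\]
So for small $\eps$, any fixed $\kappa$, and large $N$, we have $\Q(\tau_\D>1-\eps/2)\le2Mq$. By \eqref{contain}, $\hP\le2Mq$ in a neighborhood of $(1,x)$. This proves Proposition \ref{p:ex}.\qed

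\appendix
\section{The Proofs of Lemmas \ref{l:sel} and \ref{l:uk}}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:sel}]
(i) Take $\chi\in C_c^\infty(\R^n_+)$ with $\mathbf 1_\D\le\chi\le1$, and put $\tilde{\mathbf a}=\chi\mathbf a+(1-\chi)\mathbf a_o$. Off the support of $\chi$, use $(\mathbf s_o,\boldsymbol\theta_o)$. On it, use $\tilde{\mathbf a}^{1/2}$ and a Borel $\boldsymbol\theta$ with $(\boldsymbol\theta,\tilde{\mathbf a})\in\mathcal K$. Such a function exists, because a Borel set with nonempty compact sections has a Borel selection. By (C), the equation is well posed up to explosion.

Let $\D'$ be a domain containing the support of $\chi$. The coefficients are bounded on $\D'$, so only finitely many trips from that support to $\partial\D'$ occur in bounded time. Between these trips the process follows the reference coefficients and cannot explode. Hence the system is admissible. If $\mathbf a$ does not depend on $t$, we choose $\boldsymbol\theta$ likewise, and uniqueness gives the strong Markov property.

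(ii) Choose a Borel maximizer $a^*$ in $\hL v$. Approximate it almost everywhere by continuous symmetric-matrix-valued functions, and take their nearest-point projections on $\mathcal A(y)$. This gives continuous selections $\mathbf a_j\to a^*$ a.e. Then $\mathcal L_{\mathbf a_j}v\to\hL v$ in $L^p$, and we conclude by (i) and (B). If $v$ does not depend on $t$, all these choices can be made independent of $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:uk}]
The supermartingale property follows from \textsc{It\^o}'s rule. Together with Lemma \ref{l:sel}(ii), applied to $u_k(T-\cdot,\cdot)$, it gives
\[
u_k(T,x)=\sup_{\mathcal M\in\mathfrak M(x)}\E\big[\chi_k(\X(T))\mathbf 1_{\{T<\tau_k\}}\big].
\]
By \eqref{contain}, $0\le u_k\le\Phi$ and $u_k\to\Phi$ pointwise.

Fix a domain $\D$ and $\psi\in C_c^\infty(\D)$ with $0\le\psi\le1$. For large $k$, the function $v=\psi^2u_k$ equals $\psi^2$ on the parabolic boundary of $(0,T)\times\D$, and $|v_t-\hL v|\le C(1+\psi|Du_k|)$. From (A) we get
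\[
\|v\|_{W^{1,2}_p}+\|\psi^2D^2u_k\|_p\le C\big(1+\|\psi Du_k\|_p\big).
\]
Integration by parts and $0\le u_k\le1$ give $\|\psi Du_k\|_p^2\le C(1+\|\psi^2D^2u_k\|_p)$. So the $u_k$ are locally bounded in $W^{1,2}_p$, up to $t=0$, and $\Phi$ has the same regularity. Since $p>n+2$, both $\Phi$ and $D\Phi$ are continuous. The inequality $u_t\ge\hL u$ defines a closed convex set in $W^{1,2}_p$, so it passes to the weak limit $\Phi$.

We now use the rule of \cite[Proposition 2]{FK11}, namely
\[
\pi_i(t,y)=y_iD_i\log\Phi(T-t,y)+y_i/\|y\|_1 .
\]
It is continuous, hence bounded along each path on $[0,T]$. In any system, (B) and \textsc{It\^o}'s rule give
\[
\mathrm d\log\frac{Z(t)}{X(t)\,\Phi(T-t,\X(t))}=\frac{\Phi_t-\mathcal L_\alpha\Phi}{\Phi}\big(T-t,\X(t)\big)\dd t\ge0 .
\]
Starting from $Z(0)=\Phi(T,x)\|x\|_1$, we obtain $Z(T)\ge X(T)$. Thus $\uu\le\Phi$.
\end{proof}

\end{document}
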